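# Privacy-Randomness Trade-offs in Black-Box Private Repetition

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm that uses $r$ random bits can be boosted to failure probability $\gamma$ with $r+O(\log\frac1\gamma)$ bits. We show that differential privacy rules this out for black-box repetition algorithms that make few calls and return one of the answers they receive. Suppose such an algorithm makes $T$ calls in expectation, all on its own input, and is $(\varepsilon',\delta)$-DP with $\delta\le\gamma$ and $\varepsilon'\le\ln\frac1\gamma-3$. Then it needs $r+\min\{r,\log\frac1\delta\}-O(\log\frac T\gamma)$ random bits, so under pure privacy the seed must double. For large data domains, a similar bound holds when calls on arbitrary datasets are allowed. An explicit construction matches these bounds up to nearly logarithmic additive terms.

We also consider algorithms that turn $\varepsilon$-DP into $c\varepsilon$-DP for all $\varepsilon$ at once, for a fixed $c>2$. With calls on their own input, worst-case resource bounds and large $r$, they need $r\gamma^{-1/(2(c-2))}$ bits up to a constant factor. This is tight up to a factor $\log\frac1\gamma$.

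## 1 Introduction

Let $\mathcal M$ be a randomized algorithm that reads an $r$-bit seed and returns a solution with a quality score. The best of $\log\frac1\gamma$ independent runs reaches the median score except with probability $\gamma$. Independence is not needed for this. Seeds taken from a walk on an expander do as well with $O(\log\frac1\gamma)$ runs and only $r+O(\log\frac1\gamma)$ random bits [AKS87, CW89, IZ89]. Without privacy, confidence is thus cheap in both calls and randomness.

When $\mathcal M$ is $\varepsilon$-differentially private, one wants the boosted algorithm to be $c\varepsilon$-DP for a small overhead $c$. Taking the best of a random number of runs achieves any fixed $c>2$ with about $\gamma^{-1/(c-2)}$ calls [LT19, PS22, CLNSS23]. Talwar [Tal24] proved that $\gamma^{-\Omega(1/c)}$ calls are necessary, so privacy makes confidence expensive in calls.

That lower bound does not address randomness. The algorithms above draw a fresh seed for each call. On the other hand, $r+O(\log\frac1\gamma)$ bits can describe polynomially many seeds, and so might be enough. We show that they are not, and we determine how many bits are needed.

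**Theorem** (Informal version of Theorems 3.2 and 3.3). *Let $\delta\le\gamma$ and $0<\varepsilon\le1$. Let $\mathcal A$ be an oracle algorithm that chooses the seeds of its calls and returns one of the answers. Suppose that for every $\varepsilon$-DP mechanism $\mathcal M$ with $r$-bit seeds:*

- ***Privacy:*** *$\mathcal A^{\mathcal M}$ is $(\varepsilon',\delta)$-DP.*
- ***Utility:*** *$\mathcal A^{\mathcal M}$ reaches the median score with probability at least $1-\gamma$.*
- ***Runtime:*** *$\mathcal A$ makes at most $T$ calls in expectation. Either all calls are on its own input, or the data domain is large enough.*

*Then on some instance, with probability at least $1-8\gamma e^{\varepsilon'}$, the number of random bits that $\mathcal A$ reads exceeds*
$$r+\min\{r,\log\tfrac1\delta\}-O\big(\log\tfrac T{\varepsilon\gamma}\big).$$

The bound applies far beyond constant overhead. For large $r$, a pure DP algorithm with $1.99r$ bits and $\mathrm{poly}(1/\gamma)$ calls has $\varepsilon'\ge\ln\frac1{8\gamma}$, even when $\varepsilon$ is tiny. An expander walk nearly achieves this value with about $r$ bits. So the best privacy guarantee barely changes between $r$ and $2r$ bits. Our second result shows that at $2r$ bits it drops to $O(\varepsilon)$.

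**Theorem** (Informal version of Corollary 4.3). *Fix $c>2$. Given $0<\varepsilon<1$ and $0\le\delta\le\gamma$, there is an explicit $(c\varepsilon,\delta)$-DP repetition algorithm for $\varepsilon$-DP mechanisms. It fails with probability at most $\gamma$, makes $O(\gamma^{-1/(c-2)}\log\frac1\gamma)$ calls, and reads $r+\min\{r,\log\frac1\delta\}+\tilde O(\log\frac r{\varepsilon\gamma})$ random bits.*

This algorithm is told $\varepsilon$. The earlier algorithms are not, and they have overhead $c$ for all $\varepsilon$ simultaneously. We call such algorithms *scale-free*. This property turns out to have a polynomial cost in randomness.

**Theorem** (Informal version of Theorems 3.4 and 4.4). *Fix $c>2$, and let $\gamma$ be small and $r$ large. A scale-free algorithm that always makes at most $\mathrm{poly}(1/\gamma)$ calls, all on its own input, reads $\Omega(r\gamma^{-1/(2(c-2))})$ bits in the worst case. Some such algorithm reads $O(r\gamma^{-1/(2(c-2))}\log\frac1\gamma)$ bits.*

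The table collects the leading terms, under the assumptions above.

| Privacy requirement | Random bits |
|---|---|
| None (known) | $r$ |
| $(c\varepsilon,\delta)$-DP for a given $\varepsilon$ | $r+\min\{r,\log\frac1\delta\}$ |
| $c\varepsilon$-DP for a given $\varepsilon$ | $2r$ |
| $c\varepsilon$-DP for all $\varepsilon$ | $r\gamma^{-1/(2(c-2))}$, up to a factor $O(\log\frac1\gamma)$ |

**Why the seed doubles:** Suppose $\mathcal M$ has about $2^r$ equally likely outputs and $\mathcal A$ reads $s$ bits. A typical output $y$ is then returned on about $2^{s-r}$ random tapes. If $s$ is well below $2r$, these tapes together inspect a tiny fraction of the seeds. We can therefore rearrange the seeds of $\mathcal M$, without changing its output distribution, so that these tapes take $y$ to be above the median when it is below. On a neighboring dataset we leave the seeds alone. The probabilities of $y$ on the two datasets then differ by a factor of about $1/\gamma$.

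**Other Related Work:** Garfinkel and Leclerc [GL20] describe the cost of randomness in deployed private systems. Its complexity has been studied for counting and linear queries [CSV25, GKKM26] and for statistical tasks [HM25]. Those works may redesign the mechanism, while we have only a limited number of calls to it. We know of no earlier randomness lower bound for private repetition beyond the non-private one.

The closest ideas in pseudorandomness come from min-wise hashing, which also needs small multiplicative error on rare events. Broder et al. [BCFM00] found that approximately min-wise families of permutations have roughly quadratic size, while exact families have exponential size. Our results have a similar shape, but the lower bounds apply to arbitrary adaptive algorithms and allow very large multiplicative error. Saks et al. [SSZZ00] reduce min-wise hashing to fooling combinatorial rectangles. Chen, Huang and Li [CHL25] study fooling rectangles after conditioning on one coordinate, a property we also use. These constructions do not give the leading constant $2$. Our generator combines two-point sampling [CG89] with expander-neighborhood sampling [GW97].

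## 2 Preliminaries

We write $\log$ for $\log_2$, and set $N=2^r$ and $1/0=\infty$. Datasets lie in $D^n$, with $n\ge1$ and $|D|\ge2$. Two datasets are neighbors if they differ in one record. An algorithm $\mathcal B$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal B(d)\in S]\le e^\varepsilon\Pr[\mathcal B(d')\in S]+\delta$ for all neighbors $d,d'$ and events $S$. We omit $\delta$ when it is $0$.

Outputs are pairs consisting of an object and a score, and $\mathrm{val}$ denotes the score. We fix a total order on outputs that refines the order of scores. The lower bounds use only the output space $\mathbb N\times\mathbb N$.

A *table* is a function from the set $\{0,1\}^r$ of seeds to outputs. An *$r$-bit mechanism* $\mathcal M$ assigns a table $\mathcal M(d;\cdot)$ to each dataset, and $\mathcal M(d)$ is its value on a uniform seed. Its median score on $d$ is $\sup\{z:\Pr[\mathrm{val}(\mathcal M(d))\ge z]\ge\frac12\}$.

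An *oracle algorithm* $\mathcal A$ receives a dataset $d$ and reads fair bits from a tape. It makes adaptive calls $(d',x)$, each answered by $\mathcal M(d';x)$. As in [Tal24], it must return an answer it has received. We also let it return $\bot$, which has score $-\infty$. It *fails* if the returned score is below the median score of $\mathcal M(d)$. It is *same-input* if it always uses $d'=d$. Apart from calls and random bits, its resources are unlimited. Throughout, $T\ge1$ and $\gamma>0$.

**Proposition 2.1.** *Let $\pi$ be a uniformly random bijection between finite sets, and let $Z$ be a fixed subset of its range, of density $\mu$. A process that adaptively looks up at most $Q$ values of $\pi$ finds one in $Z$ with probability at most $Q\mu$. It finds two distinct ones in $Z$ with probability at most $(Q\mu)^2$.*

*Proof.* The distinct values found can be generated as a prefix of a uniformly random ordering of the range. Take a union bound over the first $Q$ positions, or over pairs of them. ∎

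A random $Y\in\mathbb F_2^r$ is *$\lambda$-biased* if $|\mathbb E(-1)^{\langle\xi,Y\rangle}|\le\lambda$ for all $\xi\ne0$. Shifts, invertible linear maps and mixtures preserve this property. By Parseval's identity, for $f:\mathbb F_2^r\to[0,1]$ and uniform $x$,
$$\mathbb E_Yf(x+Y)\ \text{ has mean }\mathbb Ef\text{ and variance at most }\lambda^2.\tag{1}$$

We use three published results.

**Proposition 2.2** ([AGHP92]). *There is an explicit $\lambda$-biased variable in $\mathbb F_2^r$ that is sampled from $2\log(r/\lambda)+O(1)$ bits.*

**Proposition 2.3** ([GY20]). *There is an explicit distribution on $[m]^T$, sampled from $O(\log\frac{mT}\eta\log\log\frac{mT}\eta)$ bits, that gives every rectangle $S_1\times\dots\times S_T$ its uniform probability up to additive error $\eta$.*

**Proposition 2.4** (Ehlich–Zeller and Rivlin–Cheney; see [NS94]). *Suppose a real polynomial takes values in $[0,1]$ at $0,1,\dots,m$, and its derivative is at least $\kappa>0$ somewhere in $[0,m]$. Then its degree is at least $\sqrt{\kappa m/(\kappa+1)}$.*

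## 3 Main Lower Bound

We first describe the tables used in the hard instances. Let $k,m,L$ be powers of two with $2k\le m$ and $L\le W:=N/(2m)$. A bijection $\pi$ places the seeds in a grid with $2m$ rows and $W$ columns. The columns are split into $L$ equal groups.

There are three kinds of output: a *junk* output of score $0$, *labels* $y\in[L]$ of score $1$, and $\top$ of score $2$. For $k\le a\le m-k$ and $k\le b\le m$, define
$$f_{a,b}(x)=\begin{cases}\text{the column group of }\pi(x)&\text{if its row is in }[1,a],\\ \top&\text{if its row is in }[m+1,m+b],\\ \text{junk}&\text{otherwise.}\end{cases}$$
For a permutation $\tau$ of $[L]$, let $f^\tau_{a,b}$ be this table with labels renamed by $\tau$. Its output distribution depends on neither $\pi$ nor $\tau$. A seed is *exposed* if its row is in $[1,k]\cup[m+1,m+k]$. Exposed seeds have density $k/m$.

**Lemma 3.1** (Patching). *For every set $S$ of at most $kW$ seeds, some table has the output distribution of $f_{a,b}$ and agrees with $f^\tau_{a,k}$ on $S$.*

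*Proof.* Start from $f^\tau_{a,b}$. It disagrees with $f^\tau_{a,k}$ only at seeds where it gives $\top$ and $f^\tau_{a,k}$ gives junk. Swap the value of each such seed in $S$ with that of a distinct junk seed outside $S$. There are enough of these, because $f^\tau_{a,b}$ has $(2m-a-b)W\ge kW\ge|S|$ junk seeds in all. ∎

The first bound holds even for mechanisms whose output distribution is independent of the data.

**Theorem 3.2.** *Let $0\le\delta\le\gamma$. Let $\mathcal A$ be a same-input oracle algorithm such that, for every $0$-DP $r$-bit mechanism $\mathcal M$:*

- ***Privacy:*** *$\mathcal A^{\mathcal M}$ is $(\varepsilon',\delta)$-DP.*
- ***Utility:*** *On every input, $\mathcal A^{\mathcal M}$ fails with probability at most $\gamma$.*
- ***Runtime:*** *On every input, the expected number of calls is at most $T$.*

*Then for some such mechanism and some input, with probability at least $1-8\gamma e^{\varepsilon'}$, the number of bits that $\mathcal A$ reads exceeds*
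$$r+\min\{r,\log\tfrac1\delta\}-8\log\tfrac{2T}\gamma.$$

*Proof.* We may assume that $8\gamma e^{\varepsilon'}<1$ and that the displayed bound is nonnegative. Let $s$ be its integer part. Suppose for contradiction that on every instance, $\mathcal A$ reads at most $s$ bits with probability greater than $8\gamma e^{\varepsilon'}$.

Let $Q$ be the power of two in $[T/\gamma,2T/\gamma)$. Then $Q\ge8$ and $2^s\le N\min\{N,1/\delta\}/Q^8$, so $N\ge Q^4$. Set $k=1$ and $m=Q^2$. Let $L$ be the largest power of two not exceeding $\min\{W,\gamma/\delta\}$. Then $L\ge\min\{N,1/\delta\}/(4Q^2)$, which gives
$$L\delta\le\gamma,\qquad 2^s/L\le4N/Q^6.\tag{2}$$

Fix neighbors $u,v$, and choose $\pi,\tau$ independently and uniformly. Let $\mathcal M^-$ use the table $f^\tau_{m-k,k}$ on every dataset, and let $\mathcal M^+$ use $f_{m-k,m}$ on every dataset. Their median scores are $1$ and $2$, respectively.

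Put $p_y=\Pr[\mathcal A^{\mathcal M^+}(v)=y]$, where the probability is over the tape. Utility gives $\sum_{y\in[L]}p_y\le\gamma$. Call a label *heavy* if $p_y>\gamma Q^2/L$. At most $L/Q^2$ labels are heavy, and this set does not depend on $\tau$.

Call a run of $\mathcal A^{\mathcal M^-}(u)$ *useful* if it reads at most $s$ bits and none of the following occurs:

1. It makes more than $Q$ calls.
2. It fails.
3. One of its first $Q$ calls uses an exposed seed.
4. One of its first $Q$ calls returns a heavy label.

Each event has probability at most $\gamma$. The first two bounds follow from Markov's inequality and utility. The last two follow from Proposition 2.1, applied to $\pi$ and to $\tau$ respectively, with everything else fixed. In both cases the bound is $Q\cdot Q^{-2}\le\gamma$. We can therefore fix $\pi,\tau$ so that
$$\Pr[\text{useful}]>2\gamma e^{\varepsilon'}\ge\sum_{y\in[L]}(e^{\varepsilon'}p_y+\delta).$$

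A useful run never sees $\top$ and does not fail, so it returns a label that is not heavy. Hence for some non-heavy $y$, useful runs that return $y$ have probability greater than $\theta:=e^{\varepsilon'}p_y+\delta$. Note that $\theta\le Q^2/(4L)$.

A useful run is determined by the first $s$ bits of its tape. Choose $\lfloor2^s\theta\rfloor+1$ prefixes of length $s$ that give useful runs returning $y$. By (2), the total number of calls in these runs is at most
$$Q\Big(1+\frac{2^sQ^2}{4L}\Big)\le Q\Big(1+\frac N{Q^4}\Big)\le\frac{2N}{Q^3}\le\frac N{2Q^2}=kW.\tag{3}$$

Apply Lemma 3.1 to the seeds they use, with $a=m-k$ and $b=m$. Let $\mathcal M$ use the patched table on $u$ and agree with $\mathcal M^+$ elsewhere. Then $\mathcal M$ is $0$-DP. The chosen runs receive the same answers as before, so
$$\Pr[\mathcal A^{\mathcal M}(u)=y]>\theta=e^{\varepsilon'}\Pr[\mathcal A^{\mathcal M}(v)=y]+\delta.$$
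This contradicts privacy. ∎

The range of $\varepsilon'$ in which the theorem has content is nearly the largest possible. Take $T=O(\log\frac1\gamma)$ seeds from a stationary expander walk. Return the first answer with probability $\Theta(\gamma)$, and the best answer otherwise. An output of probability $p$ under $\mathcal M(d)$ is then returned with probability between $\Omega(\gamma p)$ and $Tp$. For $\varepsilon$-DP $\mathcal M$, this gives $\varepsilon'=\varepsilon+\ln\frac1\gamma+\ln\ln\frac1\gamma+O(1)$ with $r+O(\log\frac1\gamma)$ bits.

### 3.1 Allowing calls on other datasets

An algorithm that may call $\mathcal M$ on any dataset evades the instance above by always using one fixed dataset. Following [Tal24], we prevent this by making good outputs rare away from a small neighborhood.

A second difficulty is new. The run on $v$ might find the patched tables and imitate the run on $u$. We therefore patch only datasets containing a record that the run on $v$ cannot guess.

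**Theorem 3.3.** *Let $0<\varepsilon\le1$ and $0\le\delta\le\gamma$. Suppose $n\ge(\frac{2T}{\varepsilon\gamma})^5$ and $|D|\ge2^r\cdot\frac{2T}{\varepsilon\gamma}$. Let $\mathcal A$ be any oracle algorithm that has the Privacy, Utility and Runtime properties of Theorem 3.2 for every $\varepsilon$-DP $r$-bit mechanism on $D^n$. Then for some such mechanism and some input, with probability at least $1-8\gamma e^{\varepsilon'}$, the number of bits that $\mathcal A$ reads exceeds*
$$r+\min\{r,\log\tfrac1\delta\}-9\log\tfrac{2T}{\varepsilon\gamma}.$$

*Proof.* Define $s$ and assume the contrary as before. Let $Q$ be the power of two in $[\frac T{\varepsilon\gamma},\frac{2T}{\varepsilon\gamma})$, so that $Q\ge8/\varepsilon$ and $N\ge Q^4$. Set $k=Q$ and $m=Q^3$, and define $L$ as before. Now $2^s\le N\min\{N,1/\delta\}/Q^9$ and $L\ge\min\{N,1/\delta\}/(4Q^3)$. So (2) still holds, as do $k/m=Q^{-2}$ and $kW=N/(2Q^2)$.

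Choose $\pi$, $\tau$, $u\in D^n$ and $i\in[n]$ independently and uniformly. Obtain $v$ from $u$ by replacing $u_i$ with a fixed element of $D$. Let $\Delta(d)$ be the Hamming distance from $d$ to $u$, and let $\Delta_i(d)$ be this distance with coordinate $i$ ignored. Put $a(t)=\max\{k,m-k-t\}$ and $b(t)=\max\{k,m-t\}$, and define
$$\mathcal M^-(d;\cdot)=f^\tau_{a(\Delta(d)),\,k},\qquad \mathcal M^+(d;\cdot)=f_{a(\Delta_i(d)),\,b(\Delta_i(d))}.$$

In each mechanism, the numbers of label rows, $\top$ rows and junk rows are at least $k$. They change by at most $2$ between neighbors. Since $1+2/k\le e^\varepsilon$, both mechanisms are $\varepsilon$-DP. The median scores of $\mathcal M^-(u)$ and $\mathcal M^+(v)$ are $1$ and $2$.

Call $d$ *near* if $\Delta(d)<m$, and *far* otherwise. On a far dataset, both mechanisms return junk on every unexposed seed.

Define $p_y$ and the heavy labels as before. Let $\zeta$ be the probability, over the tape, that $\mathcal A^{\mathcal M^+}(v)$ calls a dataset with $d_i=u_i$. Neither $\mathcal M^+$ nor $v$ depends on $u_i$. Hence $\mathbb E[L\zeta]\le LT/|D|\le\gamma$.

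Define useful runs of $\mathcal A^{\mathcal M^-}(u)$ by excluding events 1–4 and one more:

5. One of the first $Q$ calls is on a near dataset with $d_i\ne u_i$.

The bounds for events 1–4 are unchanged. For event 5, note that the run is independent of $i$. The near datasets among its first $Q$ calls alter at most $Qm$ coordinates in total. So this event has probability at most $Qm/n\le\gamma$.

It follows that the expectation of $\Pr[\text{useful}]-e^{\varepsilon'}L\zeta$ exceeds $8\gamma e^{\varepsilon'}-5\gamma-\gamma e^{\varepsilon'}\ge2\gamma e^{\varepsilon'}$. Fix $\pi,\tau,u,i$ so that
$$\Pr[\text{useful}]>2\gamma e^{\varepsilon'}+e^{\varepsilon'}L\zeta\ge\sum_{y\in[L]}\big(e^{\varepsilon'}(p_y+\zeta)+\delta\big).$$
In particular $e^{\varepsilon'}\zeta\le1/L$. For some non-heavy $y$, useful runs that return $y$ have probability greater than $\theta:=e^{\varepsilon'}(p_y+\zeta)+\delta$. Again $\theta\le(Q^2/8+2)/L\le Q^2/(4L)$. Choose $\lfloor2^s\theta\rfloor+1$ tape prefixes that give such runs. By (3), they make at most $kW$ calls in total.

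For every near $d$ with $d_i=u_i$, we have $\Delta(d)=\Delta_i(d)$. So Lemma 3.1 gives a table that has the distribution of $\mathcal M^+(d)$ and agrees with $\mathcal M^-(d;\cdot)$ on the chosen runs' calls to $d$. Let $\mathcal M$ use these tables on these datasets, and agree with $\mathcal M^+$ on all others. It has the same output distributions as $\mathcal M^+$, so it is $\varepsilon$-DP.

The chosen runs are unchanged under $\mathcal M$, since their near calls are patched and their far calls still return junk. Thus $\Pr[\mathcal A^{\mathcal M}(u)=y]>\theta$. On the other hand, $\mathcal M$ and $\mathcal M^+$ have the same table whenever $d_i\ne u_i$. Thus $\Pr[\mathcal A^{\mathcal M}(v)=y]\le p_y+\zeta$. Since $u$ and $v$ are neighbors or equal, this contradicts privacy. ∎

### 3.2 Lower Bounds for Scale-Free Algorithms

The output distribution of a scale-free algorithm cannot change at all when the seeds are rearranged. Its output probabilities are therefore symmetric polynomials in the table entries. We show that one of these polynomials has high degree, and that each tape can supply only a few of its monomials.

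**Theorem 3.4.** *For every $c>2$ there are $C,\gamma_0>0$ such that the following holds for $\gamma\le\gamma_0$ and $r\ge C\log(T/\gamma)$. Let $\mathcal A$ be a same-input oracle algorithm such that, for every $\varepsilon\ge0$ and every $\varepsilon$-DP $r$-bit mechanism $\mathcal M$:*

- ***Privacy:*** *$\mathcal A^{\mathcal M}$ is $c\varepsilon$-DP.*
- ***Utility:*** *On every input, $\mathcal A^{\mathcal M}$ fails with probability at most $\gamma$.*
- ***Resources:*** *Every run makes at most $T$ calls and reads at most $s$ bits.*

*Then $s\ge r\gamma^{-1/(2(c-2))}/C$.*

*Proof.* Fix neighbors $u,v$. For tables $f,g$, consider the mechanism that uses $f$ on $u$ and $g$ elsewhere. Taking $f=g$ shows that $\mathcal A^g(u)$ and $\mathcal A^g(v)$ have the same law. Taking $f,g$ with a common output distribution $P$ shows that this law depends only on $P$. Call it $\mathcal A[P]$. If $P$ and $P'$ are pointwise within a factor $\rho$ of each other, privacy gives
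$$\mathcal A[P](y)\le\rho^c\,\mathcal A[P'](y).\tag{4}$$

*Step 1: $\mathcal A$ must return a rare output.* Let $J$ be the largest integer with $3\cdot2^c\gamma\sum_{j=1}^J2^{j(c-2)}\le\frac14$. Then $2^J=\Theta(\gamma^{-1/(c-2)})$. Our assumptions ensure that $J\ge2$ and $N\ge T^22^{4J}/\gamma$. Put $m=2^J$, and define a distribution $P$ as follows:

- Junk has score $0$ and occupies $N/2$ seeds.
- For $j\in[J]$, *level $j$* occupies $N2^{-j-1}$ seeds. It consists of distinct outputs of score $j$, with $m$ seeds each.
- The output $\top$ has score $J+1$ and occupies the remaining $k_0=N2^{-J-1}$ seeds.

Fix $j$ and put $R=2^j$. Form $P_j$ from $P$ by multiplying seed counts by $R$ for scores above $j$, by $R/2$ for level $j$, and by $1/4$ for lower levels. These three parts occupy $N/2$, $N/4$ and fewer than $N/8$ seeds. Give the remaining seeds to junk. The median score of $P_j$ exceeds $j$, so $\mathcal A[P_j](\text{level }j)\le\gamma$.

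For $y$ in level $j$, form $P_j^y$ from $P_j$ by keeping $m/R$ of the $mR/2$ seeds of $y$ and turning the others into junk. Then $P_j^y$ and $P$ are pointwise within a factor $2R$. We claim that
$$\mathcal A[P_j^y](y)\le\frac2{R^2}\,\mathcal A[P_j](y)+\Big(\frac{TmR}N\Big)^2.\tag{5}$$

To see this, let $g$ be a uniformly random table with distribution $P_j$, and let $G=g^{-1}(y)$. Form $g'$ by keeping a uniformly random subset $G'\subseteq G$ of size $m/R$. By Proposition 2.1, the run on $g'$ calls two seeds of $G$ with probability at most $(TmR/N)^2$.

If it returns $y$ without doing so, then it calls exactly one seed of $G$, and that seed is in $G'$. The run on $g$ with the same tape is then identical. Given $g$ and the tape, the unique seed of $G$ called by the run on $g$ lies in $G'$ with probability $2/R^2$. This proves (5).

Now sum (5) over the $N/(2Rm)$ outputs of level $j$. The error terms total at most $T^2mR/N\le\gamma/R^2$. By (4),
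$$\mathcal A[P](\text{level }j)\le(2R)^c\cdot\frac{3\gamma}{R^2}=3\cdot2^c\gamma\,2^{j(c-2)}.$$
So all levels together have probability at most $\frac14$. Junk and $\bot$ are failures under $P$. Hence $\mathcal A[P](\top)\ge\frac12$.

*Step 2: a symmetric polynomial of high degree.* Fix the table on the seeds of levels $1,\dots,J$. Let $z\in\{0,1\}^{N'}$ specify which of the other $N'=N/2+k_0$ seeds give $\top$, the rest giving junk. The probability $h(z)$ of returning $\top$ depends only on $|z|$. Let $t$ be the degree of its multilinear expansion. By symmetry, all $\binom{N'}t$ monomials of degree $t$ have nonzero coefficients, and $h$ is a degree-$t$ polynomial in $|z|$.

This polynomial is $0$ at $0$ and at least $\frac12$ at $k_0$. Proposition 2.4, with $\kappa=1/(2k_0)$, gives
$$t\ge\sqrt{N'/(1+2k_0)}\ge\sqrt{2^J/3}.$$

*Step 3: counting monomials.* The function $h$ is an average of $2^s$ decision trees of depth at most $T$. An accepting leaf contributes $\prod z_i\prod(1-z_{i'})$, where the products range over the ones and the zeros on its path. Each monomial of this product contains all the ones on the path.

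Within a tree, a degree-$t$ monomial is therefore determined by its $t$ positions along the path and the answers at those positions. Each tree has at most $2^t\binom Tt$ such monomials. Consequently
$$2^s\ge\frac{\binom{N'}t}{2^t\binom Tt}\ge\Big(\frac N{4T}\Big)^t\ge2^{rt/2}.$$
Together with Step 2, this proves the theorem. ∎

## 4 Upper Bounds

To derandomize a private algorithm, we must approximately preserve the probability of each individual output. So we need seeds that still look independent after conditioning on the value of any one of them. Below, $\mu(S)$ is the density of a set $S$ of seeds.

**Lemma 4.1.** *Let $0<\eta\le\frac14$, $0\le\delta<1$ and $2^r\ge10T/\eta$. Put $\Lambda=\log(rT/\eta)$. There are explicit, individually uniform seeds $X_1,\dots,X_T$, sampled from $r+\min\{r,\log\frac1\delta\}+O(\Lambda\log\Lambda)$ bits, with the following property.*

*For every ordering of $\{0,1\}^r$ there is an exceptional set of density at most $\delta$ such that, for every $x$ outside it, every $i$, and all initial segments $S_j$ of the ordering,*
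$$\Big|\Pr[X_j\in S_j\text{ for all }j\ne i\mid X_i=x]-\prod_{j\ne i}\mu(S_j)\Big|\le\eta.$$

*Proof.* Identify seeds with the field $\mathbb F=\mathbb F_{2^r}$. Let $\kappa$ be the power of two in $(\frac\eta{10T},\frac\eta{5T}]$. Fix $I\subseteq\mathbb F$ of size $1/\kappa$. Let $Z$ be a $\kappa^2$-biased multiset of size $\mathrm{poly}(r/\kappa)$, from Proposition 2.2. Sample the following independently:

- a uniform $a\in\mathbb F$;
- a $\kappa\sqrt\delta$-biased $b\in\mathbb F$, either uniform or from Proposition 2.2, whichever uses fewer bits;
- pairs $(t_j,z_j)_{j\le T}\in(I\times Z)^T$ from Proposition 2.3, with error $\kappa/|I\times Z|$.

Set
$$X_j=a+bt_j+z_j.$$
The three items cost $r$ bits, at most $\min\{r,\log\frac1\delta\}+O(\Lambda)$ bits, and $O(\Lambda\log\Lambda)$ bits.

Fix the ordering, and define
$$\Phi(w)=\max_S\big|\Pr_{z\in Z}[w+z\in S]-\mu(S)\big|,$$
where $S$ ranges over initial segments. Each initial segment lies between two whose densities are consecutive multiples of $\kappa$. Apply (1) to the $1/\kappa$ nonempty segments of this kind, and bound the largest deviation by the root of the sum of squares. This gives $\mathbb E\Phi\le\kappa+\sqrt{\kappa^4/\kappa}\le2\kappa$.

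Next let $\Psi(x)=\mathbb E\,\Phi(x-z+b(t'-t))$. Here $z\in Z$ is uniform, and $t,t'$ are uniform distinct elements of $I$. Multiplication by $t'-t$ is invertible and $\mathbb F_2$-linear, so the shift $-z+b(t'-t)$ is $\kappa\sqrt\delta$-biased. By (1) and Chebyshev's inequality, the set $\{x:\Psi(x)>3\kappa\}$ has density at most $\delta$. This is the exceptional set.

Since $a$ is uniform, $X_i$ is uniform and independent of $b$ and all the pairs. Conditioning on $X_i=x$ leaves their law unchanged and gives
$$X_j=x-z_i+b(t_j-t_i)+z_j.$$
For fixed $b$, the event in the lemma is a disjoint union of $|I\times Z|$ rectangles, one for each value of $(t_i,z_i)$. So replacing the pairs by independent uniform pairs changes its probability by at most $\kappa$.

After this replacement, the events $X_j\in S_j$ are independent given $b$, $z_i$ and $t_1,\dots,t_T$. The $j$th has conditional probability within $\Phi(x-z_i+b(t_j-t_i))$ of $\mu(S_j)$. The expectation of this quantity is at most $\Pr[t_j=t_i]+\Psi(x)\le4\kappa$. The total error is thus at most $\kappa+4T\kappa\le\eta$. ∎

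For a distribution $\nu$ on $\{0,\dots,T\}$, let $\mathrm{Best}_\nu$ draw $J\sim\nu$, make $J$ calls on its input with independent seeds, and return the largest answer. It returns $\bot$ if $J=0$. Every algorithm of this form can be derandomized.

**Theorem 4.2.** *Fix $\nu$ as above, $0<\alpha\le1$, $0\le\delta\le\gamma\le\frac14$ and $\varepsilon'\ge\varepsilon\ge0$. Put $\Lambda=\varepsilon'+\log\frac{rT}{\alpha\gamma}$. There is a same-input algorithm $\mathcal A$, explicit given $\nu$, such that for every $\varepsilon$-DP $r$-bit mechanism $\mathcal M$:*

- ***Privacy:*** *If $\mathrm{Best}_\nu^{\mathcal M}$ is $\varepsilon'$-DP, then $\mathcal A^{\mathcal M}$ is $(\varepsilon'+\alpha,\delta)$-DP.*
- ***Utility:*** *If $\mathrm{Best}_\nu^{\mathcal M}(d)$ reaches a given score with probability at least $1-\gamma$, then $\mathcal A^{\mathcal M}(d)$ reaches it with probability at least $1-3\gamma$.*
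- ***Resources:*** *$\mathcal A$ makes at most $T$ calls and reads $r+\min\{r,\log\frac1\delta\}+O(\Lambda\log\Lambda)$ bits.*

*Proof.* Move the mass of $\nu$ at $0$ to $1$. Then mix in a point mass at $1$ with weight $\gamma$, and call the result $\nu'$. Both changes mix in copies of $\mathcal M$, so they preserve $\varepsilon'$-DP. They add at most $\gamma$ to the probability of missing the given score. Let $B_d$ be the law of $\mathrm{Best}_{\nu'}^{\mathcal M}(d)$, and let $P_d$ be the law of $\mathcal M(d)$. Then $B_d\ge\gamma P_d$.

Put $\eta=\alpha\gamma/(8T)$ and $\delta_0=\delta/(4Te^{\varepsilon'})$. If necessary, pad the seed with $O(\Lambda)$ unused bits so that Lemma 4.1 applies with $\eta$ and $\delta_0$. The algorithm $\mathcal A$ uses $O(\Lambda)$ bits to draw $J\in[T]$ from a law within $\ell_1$ distance $\eta$ of $\nu'$. It then returns the largest answer on the seeds $X_1,\dots,X_J$ from the lemma. Let $A_d$ be its output law.

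Order the seeds by $\mathcal M(d;x)$. The sets $S_{<y}$ and $S_{\le y}$ of seeds with outputs below $y$, and at most $y$, are initial segments. Splitting by the first call that gives $y$, we have
$$A_d(y)=\mathbb E_J\sum_{i\le J}\ \sum_{x:\mathcal M(d;x)=y}\frac1N\Pr\big[X_j\in S_{<y}\ (j<i),\ X_j\in S_{\le y}\ (i<j\le J)\ \big|\ X_i=x\big].$$
The same formula holds for $B_d(y)$, with independent seeds and $J\sim\nu'$. So for every event $S$, the lemma gives
$$|A_d(S)-B_d(S)|\le2T\eta\,P_d(S)+T\delta_0\le\tfrac\alpha4B_d(S)+T\delta_0.$$

The probability of missing the given score is therefore at most $\frac54\cdot2\gamma+\frac\delta4\le3\gamma$. Since $\frac{1+\alpha/4}{1-\alpha/4}\le e^\alpha$, neighbors $d,d'$ satisfy
$$A_d(S)\le e^{\varepsilon'+\alpha}\big(A_{d'}(S)+T\delta_0\big)+T\delta_0\le e^{\varepsilon'+\alpha}A_{d'}(S)+\delta.\qquad∎$$

**Corollary 4.3.** *Fix $c>2$. Let $0<\varepsilon<1$ and $0\le\delta\le\gamma\le\frac14$, and put $\Lambda=\log\frac r{\varepsilon\gamma}$. There is an explicit same-input algorithm that is $(c\varepsilon,\delta)$-DP for every $\varepsilon$-DP $r$-bit mechanism and fails with probability at most $\gamma$. It makes $O(\gamma^{-1/(c-2)}\log\frac1\gamma)$ calls and reads $r+\min\{r,\log\frac1\delta\}+O(\Lambda\log\Lambda)$ bits.*

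*Proof.* For any $c'>2$, Cohen et al. [CLNSS23, Theorem 3] give a beta-binomial $\nu$ for which $\mathrm{Best}_\nu$ is $c'\varepsilon$-DP and fails with probability at most $\gamma/3$. It never makes more than $O((6/\gamma)^{1/(c'-2)}\log\frac1\gamma)$ calls. Take $c'=c-(c-2)/\log(6/\gamma)$, which costs only a constant factor in calls compared with $c'=c$. Apply Theorem 4.2 with $\gamma/3$, $\delta/3$ and $\alpha=\min\{1,(c-c')\varepsilon\}$. ∎

If explicitness is not required, the term $O(\Lambda\log\Lambda)$ improves to $O(\Lambda)$. Indeed, there are $2^{mT}$ rectangles in $[m]^T$, so by Hoeffding's inequality a random set of $O(mT/\eta^2)$ points can replace Proposition 2.3.

Theorem 4.2 allows any target score, so it also covers metaselection among $K$ mechanisms. One includes the random choice of mechanism in the seed, which adds $\lceil\log K\rceil$ to $r$. The lower bounds carry over by taking the $K$ mechanisms to be equal.

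Finally, we match Theorem 3.4. We choose the rank of the returned answer by a low-degree polynomial rule, so that limited independence introduces no error at all.

**Theorem 4.4.** *For every $c>2$ there are $C,\gamma_0>0$ such that, for $\gamma\le\gamma_0$ and $r\ge C\log\frac1\gamma$, some same-input algorithm has the three properties of Theorem 3.4 with $T\le\gamma^{-C}$ and $s\le Cr\gamma^{-1/(2(c-2))}\log\frac1\gamma$.*

*Proof.* Constants may depend on $c$. Let $\|f\|_{(\ell)}$ be the largest absolute value on $[0,1]$ of $f$ and its first $\ell$ derivatives. Define
$$F_0(q)=\frac{\sigma^{2-c}-(q+\sigma)^{2-c}}{\sigma^{2-c}-(1+\sigma)^{2-c}},$$
where $\sigma=\Theta(\gamma^{1/(c-2)})$ is chosen so that $F_0(\frac12)\ge1-\gamma/2$. This function describes the truncated negative binomial rule of [PS22], and our last step follows their privacy calculation.

On $[0,1]$ we have $F_0'=\Omega(\sigma^{c-2})$ and
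$$(c-1)F_0'(q)-|qF_0''(q)|=(c-1)F_0'(q)\frac\sigma{q+\sigma}=\Omega(\sigma^{c-1}).$$
So for small $\gamma$, every $G$ with $\|G-F_0\|_{(2)}\le\sigma^c$ satisfies
$$G'>0,\qquad|qG''(q)|\le(c-1)G'(q),\qquad G(\tfrac12)\ge1-\gamma.\tag{6}$$

The function $F_0$ is analytic and $O(1)$ on and inside the ellipse with foci $0,1$ that passes through $-\sigma/2$. By Bernstein's estimate [Tre13, Theorem 8.1], its $j$th Chebyshev coefficient on $[0,1]$ is $O((1+\sqrt\sigma)^{-j})$. The $\ell$th derivative of the $j$th Chebyshev polynomial on $[0,1]$ is at most $(2j^2)^\ell$ in absolute value.

Truncating the series therefore gives a polynomial $F$ of degree $t=O(\sigma^{-1/2}\log\frac1\sigma)$ with $\|F-F_0\|_{(2)}=O(\sigma^{c+1})$ and $\|F\|_{(3)}\le\sigma^{-O(1)}$. Round its monomial coefficients to $O(\log\frac1\sigma)$ binary places, and add an affine function so that $F(0)=0$ and $F(1)=1$. Both bounds are preserved. In particular, $F$ is increasing by (6).

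Let $G(q)=\mathbb E\,F(\mathrm{Bin}(T,q)/T)$. For $\ell\le2$, the derivative $G^{(\ell)}(q)$ equals $T!/(T-\ell)!$ times the expected $\ell$th forward difference of $F$, with step $1/T$, at $\mathrm{Bin}(T-\ell,q)/T$. This point has expected distance $O(T^{-1/2})$ from $q$. Hence $\|G-F\|_{(2)}=O(\|F\|_{(3)}/\sqrt T)$. Choose a power of two $T=\sigma^{-O(1)}$, at least $t$, for which $G$ satisfies (6).

The algorithm obtains $T$ seeds by evaluating a random polynomial of degree less than $t$ over $\mathbb F_{2^r}$ at $T$ distinct points. These seeds are $t$-wise independent. It returns the $j$th largest answer with probability $F(j/T)-F((j-1)/T)$. The seeds cost $tr$ bits. The rank can be sampled exactly with $t\log T+O(\log\frac1\sigma)=O(tr)$ bits.

If $k$ answers are at least $y$, the returned answer is at least $y$ with probability $F(k/T)$. This is a polynomial of degree $t$ in the indicators of the $T$ answers. By $t$-wise independence,
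$$\Pr[\mathcal A^{\mathcal M}(d)\ge y]=G\big(\Pr[\mathcal M(d)\ge y]\big).$$
Utility follows from (6).

For privacy, put $p=\Pr[\mathcal M(d)=y]$ and $q=\Pr[\mathcal M(d)>y]$. Then
$$\Pr[\mathcal A^{\mathcal M}(d)=y]=p\int_0^1G'(q+\theta p)\,d\theta.$$
Between neighbors, $p$ and $q+\theta p$ each change by a factor of at most $e^\varepsilon$. By (6), $\ln G'$ is $(c-1)$-Lipschitz in the logarithm of its argument. So the probability changes by a factor of at most $e^{c\varepsilon}$, for every $\varepsilon\ge0$. ∎

## 5 Conclusions

Privacy makes black-box repetition more expensive in randomness as well as in calls. For a known $\varepsilon$, the price is a second seed, shortened to $\log\frac1\delta$ bits under approximate privacy. Under worst-case resource bounds, a same-input algorithm with the same overhead at every $\varepsilon$ needs polynomially many seeds, with exponent $\frac1{2(c-2)}$.

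These bounds concern statistical privacy. For efficient mechanisms and computationally bounded observers, a cryptographic generator avoids them. Theorem 3.3 uses polynomially many records of about $r$ bits each, and we do not know whether it holds for binary records. Theorem 3.4 relies on a hard cap on calls and on the same-input restriction, and we do not determine the scale-free cost without them.
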